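# A Short Proof of Local Identifiability under Cross-Modal Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Captions omit some of the content of an image and misreport other parts of it. Cai et al. modeled these two effects and proved that every global minimizer of an alignment–entropy objective depends only on the semantic variables that escape both, and recovers them locally almost surely. We give a short, elementary proof of their theorem under the same assumptions. The main observation is that the closure of the graph of the text representation is stable under overwriting perturbable coordinates. This excludes modality-specific, omitted and perturbed variables together, without auxiliary probability measures, conditional expectations or the patching of smooth versions. A volume comparison on a small ball then replaces Sard's theorem. It also sharpens the conclusion: at every point, the absolute Jacobian determinant of the learned map is at least the density of the retained variables.

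## 1 Introduction

Multimodal contrastive learning (MMCL) trains an image encoder and a text encoder to agree on paired inputs. Identifiability theory asks which latent variables such encoders keep [3, 10, 11]. Cai et al. [1] answered this question for captions with *selection bias*, which leaves some semantic variables out, and *perturbation bias*, which alters others at random. By their Theorem 4.1, optimal representations are smooth functions of the remaining variables, with almost surely nonsingular Jacobian.

The intuition is simple: a variable that can change in one modality alone cannot affect a representation on which both modalities agree. The proof in [1] is much longer, because agreement holds only almost surely and the semantic domain need not be a Cartesian product. Successive changes of coordinates may therefore land in an exceptional set, or outside the domain. That proof keeps track of the null sets along a chain of random resamplings, obtains a measurable factorization, and then upgrades it to a smooth one. This leads us to ask:

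> *Can the misaligned variables be excluded by simply overwriting them, with no further assumption on the latent domain?*

They can, if one overwrites points in the *closure of the graph* of the text representation. Membership in a closed set passes from almost every point to every point. Overwriting is defined on the whole ambient space, so intermediate points may leave the latent domain. Over the domain, the closure coincides with the graph, so the last point of the chain gives an exact identity.

**Contributions.** Appx. B discusses earlier work and the ideas that we borrow from it.

- We prove the theorem of [1] at full strength, replacing its three exclusion steps by one pointwise argument (§4.1, Appx. C.1).
- We obtain local invertibility from the definition of the derivative, with a sharp lower bound on the Jacobian determinant (§4.1).
- We deduce that local recovery holds everywhere when the retained density is everywhere positive (§4.2).

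## 2 Preliminaries: The Alignment–Entropy Objective

Let $(\mathbf x,\mathbf t)$ be a random image–text pair, and let $f_x,f_t$ be encoders with values in $(0,1)^n$. The population surrogate for MMCL studied in [1, 3] is

$$
\mathcal L(f_x,f_t)=\mathbb E\,\|f_x(\mathbf x)-f_t(\mathbf t)\|_2-\tfrac12\bigl(H(f_x(\mathbf x))+H(f_t(\mathbf t))\bigr).
$$

As in [1], the entropy $H(\mathbf z)$ is minus the Kullback–Leibler divergence of the law of $\mathbf z$ from the uniform law on $(0,1)^n$. This divergence is nonnegative and vanishes only when the two laws are equal. Hence $\mathcal L\ge0$, and

$$
\mathcal L(f_x,f_t)=0\iff f_x(\mathbf x)=f_t(\mathbf t)\text{ a.s., and this vector is uniform on }(0,1)^n. \tag{1}
$$

## 3 Problem Formulation

We recall the latent variable model of [1] (§3.1) and the hypotheses of its main theorem (§3.2). Bold letters denote random variables and plain letters denote their values. Appx. A lists the notation.

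### 3.1 The Latent Variable Model

**Latent space.** The semantic variables $\mathbf s$, image-specific variables $\mathbf m_x$ and text-specific variables $\mathbf m_t$ are three independent random vectors. They take values in open, simply connected Euclidean sets $\mathcal S\subseteq\mathbb R^{n_s}$, $\mathcal M_x$ and $\mathcal M_t$. The coordinates of $\mathbf s$ may be dependent. For an index set $I$, we write $s_I$ for the corresponding subvector and $\mathcal S_I$ for the projection of $\mathcal S$, which is open.

**Selection and perturbation.** Fix index sets $\mathbb I_\rho\subsetneq\mathbb I_\theta\subseteq\{1,\dots,n_s\}$. The text describes the coordinates in $\mathbb I_\theta$ and may alter those in $\mathbb I_\rho$. We abbreviate $s_{\mathbb I_\theta}$ and $\mathcal S_{\mathbb I_\theta}$ to $s_\theta$ and $\mathcal S_\theta$. With $\mathbb I_\rho^c=\mathbb I_\theta\setminus\mathbb I_\rho$, the *retained block*, its domain and its dimension are

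$$
\mathbf c=\mathbf s_{\mathbb I_\rho^c},\qquad \mathcal C=\mathcal S_{\mathbb I_\rho^c},\qquad n=|\mathbb I_\rho^c|.
$$

**Image and text generation.** The observations are

$$
\mathbf x=g_x(\mathbf s,\mathbf m_x),\qquad \mathbf t=g_t(\tilde{\mathbf s},\mathbf m_t),
$$

where $g_x:\mathcal S\times\mathcal M_x\to\mathcal X$ and $g_t:\mathcal S_\theta\times\mathcal M_t\to\mathcal T$ are diffeomorphisms, and $\tilde{\mathbf s}$ is the perturbed copy of $\mathbf s_\theta$ specified below.

### 3.2 Model Assumptions

**Assumption 3.1** (Positive densities). The vectors $\mathbf s$, $\mathbf m_x$ and $\mathbf m_t$ have densities that are positive a.e. on their domains.

**Assumption 3.2** (Random perturbations). A random set $\mathbf A\subseteq\mathbb I_\rho$ is drawn independently of $(\mathbf s,\mathbf m_x,\mathbf m_t)$. Call $A$ *active* if $\Pr(\mathbf A=A)>0$.

1. The union of the active sets is $\mathbb I_\rho$.
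2. Given $(\mathbf s,\mathbf m_x,\mathbf m_t)$ and $\mathbf A=A$, the vector $\tilde{\mathbf s}$ agrees with $\mathbf s_\theta$ outside $A$. If $A\neq\emptyset$, then $\tilde{\mathbf s}_A$ has density $q_A(\cdot\mid\mathbf s_A)$, where $q_A$ is smooth and strictly positive on $\mathcal S_A\times\mathcal S_A$.
3. Almost surely, $\tilde{\mathbf s}\in\mathcal S_\theta$.

The last assumption appears in [1] within the statement of the theorem.

**Assumption 3.3** (Smooth conditional CDFs). For each $i\le n$, the function

$$
d_i(c_1,\dots,c_i)=\Pr(\mathbf c_i\le c_i\mid \mathbf c_1=c_1,\dots,\mathbf c_{i-1}=c_{i-1})
$$

has a jointly smooth, $(0,1)$-valued version on the projection of $\mathcal C$ to the first $i$ coordinates.

Fix these versions and write $d=(d_1,\dots,d_n):\mathcal C\to(0,1)^n$. The derivative $\partial_i d_i$ is a.e. the conditional density of $\mathbf c_i$ given the earlier coordinates. Hence

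$$
p:=\textstyle\prod_{i=1}^n\partial_i d_i
$$

is a continuous version of the density of $\mathbf c$ on $\mathcal C$.

## 4 Local Identifiability via the Closure of a Graph

We state the theorem (§4.1) and then a consequence of its proof (§4.2). Both proofs are in Appx. C. The notion of recovery is that of [1].

**Definition 4.1** (Local block-identifiability). Encoders $f_x,f_t$ *locally block-identify $\mathbf c$ almost surely* if there are smooth maps $h_x,h_t:\mathcal C\to\mathbb R^n$ such that, with probability one, $f_x(\mathbf x)=h_x(\mathbf c)$, $f_t(\mathbf t)=h_t(\mathbf c)$, and the Jacobian matrices $J(h_x)(\mathbf c)$ and $J(h_t)(\mathbf c)$ are invertible.

### 4.1 Identifiability of the Retained Semantic Variables

**Theorem 4.1** (Local identifiability). *Suppose that Asms. 3.1–3.3 hold, and let $(f_x,f_t)$ minimize $\mathcal L$ over smooth encoders $f_x:\mathcal X\to(0,1)^n$ and $f_t:\mathcal T\to(0,1)^n$. Then $f_x,f_t$ locally block-identify $\mathbf c$ almost surely. More precisely, there is a smooth map $h:\mathcal C\to(0,1)^n$ such that*

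$$
f_x(\mathbf x)=f_t(\mathbf t)=h(\mathbf c)\quad\text{a.s.}, \tag{2}
$$

$$
|\det J(h)(c)|\ge p(c)\quad\text{for every }c\in\mathcal C. \tag{3}
$$

> **Remark 4.1.** The first assertion is Theorem 4.1 of [1], and Eq. (2) also appears in its proof. The bound (3) is a by-product of our argument. It is sharp: $h=d$ arises from a minimizer, and $J(d)$ is triangular with determinant $p$.

### 4.2 Insights from the Pointwise Bound

An almost-sure statement leaves open where the representation may be singular. Eq. (3) confines such points to the zeros of $p$.

**Corollary 4.1** (Local recovery at every point). *In Thm. 4.1, suppose also that $p>0$ throughout $\mathcal C$. Then $h$ is a local diffeomorphism at every point of $\mathcal C$. If moreover $n=1$, then $h$ is a diffeomorphism from $\mathcal C$ onto $(0,1)$.*

> **Insight 4.1** (Where collapse can occur). An optimal representation can compress volume strongly only where the retained density is small. For nondegenerate Gaussian semantics, it has no singular point at all. For $n\ge2$, recovery can still fail to be global, as the example in [1, Appx. D.2] shows.

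## 5 Conclusion

Local identifiability under cross-modal misalignment follows from one elementary fact about each part of the objective. Alignment makes the closure of a graph stable under overwriting, which removes every variable outside the retained block. Uniformity forces the image of a ball to have volume at least the probability of that ball, which bounds the Jacobian determinant from below. As in [1], these conclusions concern population minimizers of the surrogate $\mathcal L$.

# Appendices

## A Notation and Terminology

| Symbol | Meaning |
|---|---|
| $\mathbb I_\theta,\ \mathbb I_\rho,\ \mathbb I_\rho^c$ | Selected, perturbable and retained indices |
| $\mathbf s_\theta,\ \tilde{\mathbf s}$ | Selected semantics before and after perturbation |
| $\mathbf c,\ \mathcal C,\ p$ | Retained block, its domain and its continuous density |
| $d$ | Vector of conditional CDFs of $\mathbf c$ |
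| Active set | A value of $\mathbf A$ that has positive probability |
| $J(\cdot),\ \operatorname{vol}$ | Jacobian matrix, Lebesgue measure on $\mathbb R^n$ |

## B Related Work

**Identifiability under misalignment.** The closest work is [1], whose Appx. C contains the only other proof of the theorem that we know. We keep its overall plan of zero loss, exclusion and nonsingularity. We also take two ideas from it: extending an almost-sure relation by continuity and evaluating it at the trivial perturbation, and passing through active sets that cover $\mathbb I_\rho$.

To carry out the second idea, [1] replaces the perturbation kernels by fixed densities and shows by induction that each resampled law is absolutely continuous and stays in the domain. It then proves that the final perturbed block is independent of the original vector and takes a conditional expectation. Finally, it builds a smooth version of the result using Fubini's theorem and a patching argument. In our proof, a single inclusion for the closure of the graph replaces all of these steps, and the map $h$ is defined pointwise from the start. Nonsingularity is obtained in [1] from Sard's theorem [7], which we do not use.

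**Content–style identifiability.** Von Kügelgen et al. [10] exclude style variables by showing that a nonzero partial derivative contradicts alignment. Later multimodal and multi-view analyses follow their outline [3, 9, 11]. That argument needs the perturbation density to be positive only near the original value, which is less than Asm. 3.2 asks. However, vanishing partial derivatives do not give a factorization on all the domains allowed in [1] (Ex. D.1).

**Classical ingredients.** Step 1 below is the Darmois–Rosenblatt construction [2, 5], used just as in [1, 10]. Changing one block of coordinates at a time is the usual route to the intersection property of conditional independence. Peters [4] shows how that property depends on the shape of the support. That a continuous map preserves the closure of an invariant set is a routine fact of topology. The estimate in Step 3 is the easy half of the local volume computation behind the change-of-variables formula [6, Ch. 7]. Similar estimates prove the equidimensional case of Sard's theorem [8, Ch. 3]. We claim none of these facts as new. Our contribution is to run the exclusion argument on the closure of the graph, and to notice that the assumptions make the volume estimate applicable at every point.

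## C Proofs

### C.1 Proof of Theorem 4.1

We must find a smooth $h$ satisfying Eqs. (2) and (3). Since $\Pr(p(\mathbf c)=0)=\int_{\{p=0\}}p=0$, Defn. 4.1 then holds with $h_x=h_t=h$.

**Step 1** (The minimum is zero). Given $\mathbf c_1,\dots,\mathbf c_{i-1}$, the variable $\mathbf c_i$ has a continuous CDF, so $d_i(\mathbf c)$ is conditionally uniform on $(0,1)$. The earlier coordinates of $d(\mathbf c)$ are functions of $\mathbf c_1,\dots,\mathbf c_{i-1}$, so $d(\mathbf c)$ is uniform on $(0,1)^n$. The retained block is never perturbed, so the smooth encoders $d\circ(g_x^{-1})_{\mathbb I_\rho^c}$ and $d\circ(g_t^{-1})_{\mathbb I_\rho^c}$ both output $d(\mathbf c)$. By Eq. (1) they have loss zero, and hence so does the minimizer $(f_x,f_t)$.

Put $X=f_x\circ g_x$ and $T=f_t\circ g_t$. By Eq. (1) again,

$$
X(\mathbf s,\mathbf m_x)=T(\tilde{\mathbf s},\mathbf m_t)\text{ a.s., and this vector is uniform on }(0,1)^n. \tag{4}
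$$

**Step 2** (Exclusion of all other variables). Let

$$
G=\{(u,m',T(u,m')):u\in\mathcal S_\theta,\ m'\in\mathcal M_t\}
$$

be the graph of $T$, and let $\overline G$ be its closure in the ambient Euclidean space. Since $T$ is continuous,

$$
(u,m',z)\in\overline G\ \text{ and }\ (u,m')\in\mathcal S_\theta\times\mathcal M_t\quad\Longrightarrow\quad z=T(u,m'). \tag{5}
$$

For active $A$ and $w\in\mathcal S_A$, let $R_{A,w}$ be the map of the ambient space that takes $(u,m',z)$ and overwrites $u_A$ by $w$. If $A=\emptyset$, the argument $w$ is absent and the map is the identity. Then

$$
R_{A,w}\bigl(s_\theta,m',X(s,m)\bigr)\in\overline G\qquad\text{for all }(s,m,m',w)\in\mathcal S\times\mathcal M_x\times\mathcal M_t\times\mathcal S_A. \tag{6}
$$

Indeed, by continuity the tuples with this property form a relatively closed subset of the product. Given $\mathbf A=A$, this subset contains $(\mathbf s,\mathbf m_x,\mathbf m_t,\tilde{\mathbf s}_A)$ almost surely, by Eq. (4). That vector has an a.e. positive conditional density on the product, by Asms. 3.1 and 3.2. So the subset is also dense, which proves Eq. (6).

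Taking any active $A$ and $w=s_A$, Eqs. (5) and (6) give $X(s,m)=T(s_\theta,m')$. The points $(s_\theta,m',X(s,m))$ are therefore exactly the points of $G$, and Eq. (6) says that $R_{A,w}(G)\subseteq\overline G$. Since $R_{A,w}$ is continuous,

$$
R_{A,w}(\overline G)\subseteq\overline G. \tag{7}
$$

Now let $s,r\in\mathcal S$ have the same retained block $c$. Start at $(s_\theta,m',X(s,m))\in G$ and apply $R_{A,r_A}$ for each active $A$ in turn. The active sets cover $\mathbb I_\rho$, so we end at $(r_\theta,m',X(s,m))$. This point lies in $\overline G$ by Eq. (7), so Eq. (5) gives

$$
X(s,m)=T(r_\theta,m')\qquad\text{for all }m\in\mathcal M_x,\ m'\in\mathcal M_t.
$$

The left side does not involve $(r,m')$ and the right side does not involve $(s,m)$. Their common value thus depends only on $c$; call it $h(c)$. With Eq. (4), this proves Eq. (2). Since $\mathcal S$ is open, $h$ is obtained near $c$ from $X$ by fixing $m$ and the non-retained coordinates of $s$. Hence $h$ is smooth.

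**Step 3** (Lower bound on the Jacobian). Fix $c\in\mathcal C$ and $\delta>0$. Let $L=J(h)(c)$, and let $B$ be the closed unit ball of $\mathbb R^n$. By the definition of the derivative, for all small $\varepsilon>0$,

$$
h(c+\varepsilon B)\subseteq h(c)+\varepsilon(LB+\delta B).
$$

The vector $h(\mathbf c)$ is uniform on the unit cube, so it lies in the set on the right with probability at most the volume of that set. Thus

$$
\int_{c+\varepsilon B}p=\Pr(\mathbf c\in c+\varepsilon B)\le\varepsilon^n\operatorname{vol}(LB+\delta B).
$$

Divide by $\varepsilon^n$ and let $\varepsilon\to0$. Since $p$ is continuous, $p(c)\operatorname{vol}(B)\le\operatorname{vol}(LB+\delta B)$. As $\delta\downarrow0$, the compact sets $LB+\delta B$ decrease to $LB$, whose volume is $|\det L|\operatorname{vol}(B)$. This proves Eq. (3). ∎

### C.2 Proof of Corollary 4.1

By Eq. (3), $J(h)$ is invertible everywhere, so the inverse function theorem gives the first claim. If $n=1$, then $\mathcal C$ is an interval because $\mathcal S$ is connected. As $h'$ never vanishes, $h$ is a diffeomorphism onto an open subinterval of $(0,1)$. This subinterval has length one, because $h(\mathbf c)$ is uniform. ∎

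## D Scope of the Exclusion Argument

Two shortcuts to Step 2 suggest themselves, and both work when $\mathcal S$ is a box. The following examples show why neither suffices as it stands under the assumptions of the theorem. In each, $\mathbf s$ is uniform on a star-shaped open set that differs from a box by a null set. All coordinates are selected, $\mathbf c=\mathbf s_1$, the active sets are the singletons of the other coordinates, and each $q_A$ is uniform. Asms. 3.1–3.3 therefore hold for any admissible $\mathbf m_x,\mathbf m_t$.

**Example D.1** (Vanishing derivatives are not enough). Let

$$
\mathcal S=\bigl((0,1)\times(-1,1)\bigr)\setminus\bigl([\tfrac12,1)\times\{0\}\bigr),
$$

and let $b$ be a nonzero smooth function with compact support in $(\tfrac12,1)$. The function $F(s)=s_1+\operatorname{sgn}(s_2)\,b(s_1)$ is smooth on $\mathcal S$ and satisfies $\partial_2F=0$. Yet $F(\mathbf s)$ is not almost surely a function of $\mathbf s_1$.

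**Example D.2** (Overwriting can leave the domain). Let

$$
\mathcal S=(0,1)\times\bigl((-2,2)^2\setminus\{(a,-a):|a|\ge1\}\bigr).
$$

Overwriting $(c,1,1)$ by $(c,-1,-1)$ one coordinate at a time passes through $(c,-1,1)$ or $(c,1,-1)$. Neither point lies in $\mathcal S$, so $T$ is undefined there. The graph $G$ itself is therefore not stable under overwriting, whereas its closure is stable by Eq. (7).
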